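# Newton's Method Versus Doubling for a Nonsymmetric Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal nonnegative solution of the Riccati equation associated with a nonsingular or irreducible singular $M$-matrix $M$ can be computed by Newton's method started at zero, by the alternating-directional doubling algorithm, or, when $M$ has zero row sums, by the Latouche–Ramaswami algorithm. Newton's method is known to need far fewer iterations on some problems. We ask how far it can fall behind the other two algorithms, used without shifts. We show that Newton iterate $3k+8$ is at least as accurate as doubling iterate $k$ in every entry. This holds in every dimension, for all admissible parameters, and in the critical case. When $M$ has nonnegative row sums, the $\infty$-norm error after $2k+j+2$ Newton steps exceeds the error after $k$ doubling steps by at most $2^{-2^j}$. The factor 2 is best possible: there are equations, of order growing with $k$, for which $k$ Latouche–Ramaswami steps give an error of at most $2^{-k}$ while the error of Newton's method is still close to 1 after $2k-O(\log k)$ steps. The entrywise problem has a different answer, since the factor 3 cannot be replaced by any number less than $13/6$.

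**Key words.** nonsymmetric algebraic Riccati equation, $M$-matrix, Newton's method, doubling algorithm, Latouche–Ramaswami algorithm, Strahler number

**AMS subject classifications.** 15A24, 65F30, 65H10, 60C05

## 1. Introduction

This paper compares iterative methods for the nonsymmetric algebraic Riccati equation (NARE)

$$\mathcal R(X)=XCX-XD-AX+B=0, \tag{1.1}$$

in which $X$ is $m\times n$. Our standing assumption is that

$$M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix} \tag{1.2}$$

is a nonsingular $M$-matrix or an irreducible singular $M$-matrix. Inequalities between matrices are entrywise, $e$ is a vector of ones, and all arithmetic is exact. The equation has a minimal nonnegative solution $S$ [9], which in Markov fluid models is the matrix of first return probabilities.

Newton's method is defined by $X_0=0$ and

$$(A-X_kC)(X_{k+1}-X_k)+(X_{k+1}-X_k)(D-CX_k)=\mathcal R(X_k). \tag{1.3}$$

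The alternating-directional doubling algorithm (ADDA) [19] has parameters $\alpha\ge\max_i a_{ii}$ and $\beta\ge\max_i d_{ii}$. For $\alpha=\beta$ it is the algorithm of [11]. Up to reciprocal scalings of $E_k$ and $F_k$, which do not affect $H_k$, it starts from

$$\begin{bmatrix}E_0&\widehat H_0\\H_0&F_0\end{bmatrix}=\begin{bmatrix}D+\alpha I&-C\\-B&A+\beta I\end{bmatrix}^{-1}\begin{bmatrix}\beta I-D&C\\B&\alpha I-A\end{bmatrix} \tag{1.4}$$

and computes

$$\begin{aligned}
E_{k+1}&=E_k(I-\widehat H_kH_k)^{-1}E_k,&\widehat H_{k+1}&=\widehat H_k+E_k(I-\widehat H_kH_k)^{-1}\widehat H_kF_k,\\
F_{k+1}&=F_k(I-H_k\widehat H_k)^{-1}F_k,&H_{k+1}&=H_k+F_k(I-H_k\widehat H_k)^{-1}H_kE_k.
\end{aligned} \tag{1.5}$$

The following facts are proved in [10, Thm. 2.3] and [19].

**Theorem 1.1.** *Each equation* (1.3) *has a unique solution. The matrices inverted in* (1.5) *are nonsingular $M$-matrices. The sequences $\{X_k\}$ and $\{H_k\}$ are nonnegative and increase to $S$.*

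When $M$ is irreducible and $Me=0$, one can also apply the Latouche–Ramaswami (LR) algorithm [14] to a quadratic equation constructed by Ramaswami [18]; see [10, sect. 4]. We denote the resulting approximations to $S$ by $S_k$. We speak of $S_k$ only for such $M$, and we do not use shifts.

Guo and Higham [10] remark that, although Newton's method and the LR algorithm both converge quadratically outside the critical case, the LR algorithm takes many more iterations on some examples of Bean, O'Reilly, and Taylor [3]. In this direction no bound is possible. For the direct sum of two scalar equations with nonsingular $M$, one of them multiplied by $\delta$, the Newton iterates do not depend on $\delta$, whereas one diagonal entry of each $H_k$ tends to zero with $\delta$. Can Newton's method be the slower one, and if so, by how much? Orders of convergence do not answer this question, since they say nothing about the length of the initial phase of an iteration.

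Our first contribution is an entrywise comparison that needs no further assumptions.

- For all $k\ge0$, we have $H_k\le X_{3k+8}\le S$ and $S_k\le X_{3k+11}\le S$.

Every entrywise error bound for doubling therefore gives one for Newton's method. Our second contribution is the sharp factor for the normwise error.

- If $Me\ge0$, then $\|S-X_{2k+j+2}\|_\infty\le\|S-H_k\|_\infty+2^{-2^j}$ for all $j,k\ge0$.
- For all large $k$ there is an irreducible $M$ with $Me=0$ for which $\|S-S_k\|_\infty\le2^{-k}$, but $\|S-X_\ell\|_\infty\ge1-2^{-k}$ for all $\ell\le2k-4\log_2k-11$.

Our third contribution is to show that the entrywise factor is strictly larger than the normwise one: it is at least $13/6$. We have not determined its exact value in $[13/6,3]$.

The proofs start from expansions of the iterates that are known in substance. Newton's method sums trees of bounded Strahler number [6, 15, 16], while the LR and doubling algorithms sum paths of bounded height [2, 14]. The closest earlier work on (1.1) is [3], where the Newton and LR iterates are interpreted probabilistically and compared on examples. We know of no earlier inequality between the two sequences.

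On the combinatorial side, the Strahler number of a binary tree is classically equidistributed with the suitably rounded logarithm of the height of a Dyck path [8, 13]; see [1] for a refinement. That identity pools all trees of a given size. For matrix equations the trees must be counted separately for each noncommutative monomial, and our examples show that the equidistribution then fails badly.

## 2. Expansions of the iterates

Let

$$N=\begin{bmatrix}N_{dd}&N_{du}\\N_{ud}&N_{uu}\end{bmatrix}=\frac1{\alpha+\beta}\begin{bmatrix}\beta I-D&C\\B&\alpha I-A\end{bmatrix}\ge0.$$

Then $I-N$ is a nonsingular $M$-matrix, the matrix in (1.4) is $N+N^2+\cdots$, and

$$(\alpha+\beta)^{-1}\mathcal R(X)=N_{ud}+N_{uu}X+XN_{dd}+XN_{du}X-X. \tag{2.1}$$

A *word* is a string of letters $u$ and $d$. An occurrence of $ud$ is a *peak* and an occurrence of $du$ is a *valley*. For $w=w_0\cdots w_r$ we put $N(w)=N_{w_0w_1}\cdots N_{w_{r-1}w_r}$.

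We use formal series $\Phi=\sum\phi(w)w$ with nonnegative coefficients, ordered coefficientwise, and write $\Phi^*=1+\Phi+\Phi^2+\cdots$. If all words of $\Phi$ begin with $u$ and end with $d$, we put $\Phi(N)=\sum\phi(w)N(w)$. This evaluation preserves inequalities.

A *tree* is a finite binary tree, each node having an optional left child and an optional right child. The word of a nonempty tree is the word of its left subtree (or $u$, if that is empty) followed by the word of its right subtree (or $d$, if that is empty). It is essentially the canopy of [17]. If the word is $w_0\cdots w_r$ and the nodes are numbered in symmetric order, then node $t$ lies between $w_{t-1}$ and $w_t$. Leaves correspond to peaks, and nodes with two children to valleys.

The *Strahler number* of the empty tree is 0. A tree whose subtrees have numbers $s$ and $s'$ has number $\max(s,s')$ if $s\ne s'$, and $s+1$ if $s=s'$. By induction,

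$$\text{a tree with Strahler number greater than }K\text{ has at least }2^K\text{ leaves.} \tag{2.2}$$

Let $T$ be the sum of the words of all nonempty trees, and let $T_K$ be the sum over those with Strahler number at most $K$.

**Lemma 2.1.** *$S=T(N)$ and $X_K=T_K(N)$ for all $K\ge0$.*

*Proof.* The fixed-point iteration given by (2.1), started at zero, sums trees of increasing height. It is bounded by $S$, and its limit $T(N)$ is a nonnegative solution. So $T(N)=S$.

With $\Delta=T_{K+1}-T_K$, the definition of the Strahler number gives

$$T_{K+1}=(u+T_K)(d+T_K)+\Delta(d+T_K)+(u+T_K)\Delta.$$

If $T_K(N)=X_K$, evaluating this identity at $N$ shows that $\Delta(N)$ solves the Sylvester equation (1.3). The result follows by induction from $T_0=0$. ∎

Let $v=v_1\cdots v_\ell$ be a word. A *$v$-path* is an integer sequence $z_0,\dots,z_\ell$ with

$$z_t-z_{t-1}\in\{0,1\}\ \text{ if }v_t=u,\qquad z_t-z_{t-1}\in\{-1,0\}\ \text{ if }v_t=d.$$

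A step is *high* if it takes the larger of its two permitted values, and *low* otherwise. The net change $z_\ell-z_0$ is the number of high steps minus the number of letters $d$.

An *excursion* for the word $w=uvd$ is a nonnegative $v$-path from 0 to 0. Let $Z$ be the series in which the coefficient of $w$ is the number of its excursions. Let $Z_h$ count only those with maximum at most $h$, and put $Z_{-1}=0$.

Cutting an excursion at its zeros leaves flat steps and *arches*. An arch consists of a step up, an excursion raised by one, and a step down. Hence

$$Z=u(u+d+Z)^*d,\qquad Z_h=u(u+d+Z_{h-1})^*d. \tag{2.3}$$

Trees have a similar decomposition. Follow right children from the root, and from each node visited follow left children. Call the nonempty right subtrees of the nodes reached in this second stage the *side trees*. The trees whose side trees all belong to a family with series $Y$ have series

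$$u(d+Y)^*\bigl(u(d+Y)^*\bigr)^*d=u(u+d+Y)^*d. \tag{2.4}$$

**Lemma 2.2.** *We have*

(a) $Z=T$;

(b) $u(u+d+T_K)^*d\le T_{K+2}$;

(c) $H_k=Z_{2^k-1}(N)$.

*Proof.* By (2.4), $T$ satisfies the first equation in (2.3). That equation determines its solution by induction on word length, so (a) holds.

A chain of nodes from which only trees of Strahler number at most $K$ are suspended has number at most $K+1$. Applying this twice in (2.4) gives (b).

For letters $a,b$, let $\Gamma^{(k)}_{ab}$ be the sum of $N(avb)$ over all words $v$ and all $v$-paths in $[0,2^k-1]$ with the following endpoints. The path starts at the bottom of the interval if $a=u$ and at the top if $a=d$. It ends at the top if $b=u$ and at the bottom if $b=d$. Then $\Gamma^{(0)}=N+N^2+\cdots$ is the matrix in (1.4).

Cut a path in $[0,2^{k+1}-1]$ at its steps between the two halves of that interval. Omitting the superscript $(k)$ on the right, we obtain

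$$\Gamma^{(k+1)}_{ud}=\Gamma_{ud}+\Gamma_{uu}\sum_{j\ge0}(\Gamma_{ud}\Gamma_{du})^j\,\Gamma_{ud}\Gamma_{dd},\qquad \Gamma^{(k+1)}_{uu}=\Gamma_{uu}\sum_{j\ge0}(\Gamma_{ud}\Gamma_{du})^j\,\Gamma_{uu},$$

together with the two formulas in which $u$ and $d$ are exchanged. These are the recurrences (1.5), and the sums converge by Theorem 1.1. So $H_k=\Gamma^{(k)}_{ud}$, which is (c). ∎

We now turn to the LR algorithm. Let $\theta\ge\theta_*=\max_i M_{ii}$ and $P=I-M/\theta$. Take $\alpha=\beta=\theta$, so that $N=P/2$. Ramaswami's quasi-birth-death process lowers, keeps, or raises its level according to the matrices

$$A_0=\begin{bmatrix}P_{dd}&0\\\frac12P_{ud}&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&P_{du}\\0&\frac12P_{uu}\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0&\frac12I\end{bmatrix}.$$

By [14], the $k$th LR iterate holds the probabilities of passing from level 0 to level $-1$ without exceeding level $2^{k+1}-2$. The matrix $S_k$ is its $(u,d)$ block.

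Thus the phase moves according to $P$ and spells out a word. At each letter $u$ the level climbs by $g\ge0$ with probability $2^{-g-1}$, and at each letter $d$ it drops by one. For a first passage with word $w_0\cdots w_r$, let $y_t$ be the level after the letter $w_{t-1}$. We call $(y_1,\dots,y_r)$ a *profile*. It is nonnegative and has $y_r=0$. The climbs sum to one less than the number of letters $d$, so every profile for $w$ has the same probability matrix $2^{-r}P(w)=N(w)$.

Profiles for $w$ correspond bijectively to trees with word $w$, with $y_t$ equal to the number of left edges between the root and node $t$. To recover the tree, take the first zero of $y$ as the root. The part before it, lowered by one, and the part after it are the profiles of the two subtrees.

It follows that in any interval of nodes, the leftmost node with least $y_t$ is an ancestor of all the others. If the interval begins and ends at valleys, that node is itself a valley. Hence

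$$\text{among consecutive valleys, the leftmost lowest one is an ancestor of the others.} \tag{2.5}$$

Let $V_h$ be the series of the nonempty trees with $\max_t y_t\le h$, so that $V_{-1}=0$. Every side tree lies below at least one left edge, so (2.4) gives $V_h\le u(u+d+V_{h-1})^*d$. By (2.3) and induction, $V_h\le Z_h$. We have proved the following.

**Lemma 2.3.** *If $\alpha=\beta=\theta$, then $S_k=V_{2^{k+1}-2}(N)\le H_{k+1}$.*

## 3. Entrywise comparison

An excursion of small height can have a long arch. Our plan is to replace it, injectively and without changing its word, by an excursion whose arches all have few peaks.

Fix $h\ge1$. Given a word $v$ and $a,b\in[1,h]$, let $c(l,l')$ be the number of $v$-paths from $a$ to $b$ that stay in $[l,l']$. When $c(1,h)>0$, define

$$\xi=\log\frac{c(0,h)}{c(1,h)},\qquad \eta=\log\frac{c(1,h+1)}{c(1,h)}.$$

We will need Daykin's inequality [4], which states that subsets $\mathcal A,\mathcal B$ of a finite distributive lattice satisfy $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$. Its use to obtain log-concavity is in the spirit of [12].

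**Lemma 3.1.** *If $c(1,h)>0$, then $c(1,2h)\le \exp(h\eta)\,c(1,h)$ and $c(1-h,h)\le\exp(h\xi)\,c(1,h)$.*

*Proof.* The pointwise minimum and maximum of two $v$-paths are $v$-paths. For $j>h$, let $\mathcal A$ consist of the paths counted by $c(1,j-1)$, each raised by one. Let $\mathcal B$ consist of the paths counted by $c(1,j+1)$.

The paths in $\mathcal A\wedge\mathcal B$ run from $a$ to $b$ in $[1,j]$. Those in $\mathcal A\vee\mathcal B$ run from $a+1$ to $b+1$ in $[2,j+1]$. Therefore $c(1,j-1)c(1,j+1)\le c(1,j)^2$, which gives the first inequality. The second follows on replacing $z$ by $h+1-z$ and exchanging $u$ and $d$. ∎

Put $q=4(h+1)^2$. In this section a *cell* is a word with at least $q$ letters of each kind. The next result says that $\xi$ and $\eta$ cannot both be much smaller than $1/h$, and that one can be very small only if the other is large.

**Lemma 3.2.** *If $v$ is a product of two cells and $c(1,h)>0$, then*

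$$\sqrt{\xi\eta}\ge\frac1{2h}\exp\bigl(-h(\xi+\eta)/2\bigr).$$

*Proof.* For $x\in[1,h]$, let $\mathcal B_x$ be the set of paths counted by $c(1,h)$ that have the value $x$ between the two cells. All these paths have the same numbers $s_i$ of high steps and $t_i$ of low steps in cell $i$. Each of the four numbers is at least $q-h+1>4h^2$.

Take $z\in\mathcal B_x$. Change $h$ low steps of the first cell to high, and $h$ high steps of the second cell to low. The new path runs from $a$ to $b$, lies between $z$ and $z+h$, and has the value $x+h>h$ between the cells. Counting the ways of making and of undoing this change, we obtain at least $\lambda_x^+|\mathcal B_x|$ distinct paths. The opposite change gives at least $\lambda_x^-|\mathcal B_x|$ paths in $[1-h,h]$ with middle value $x-h<1$. Here

$$\lambda_x^+=\frac{\binom{t_1}h\binom{s_2}h}{\binom{s_1+h}h\binom{t_2+h}h},\qquad \lambda_x^-=\frac{\binom{s_1}h\binom{t_2}h}{\binom{t_1+h}h\binom{s_2+h}h}.$$

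For $s\ge4h^2$,

$$\binom sh\Big/\binom{s+h}h\ge\Bigl(1-\frac h{s+1}\Bigr)^h\ge1-\frac{h^2}{s+1}\ge\frac34.$$

So $\lambda_x^+\lambda_x^-\ge(3/4)^4>1/4$. Summing over $x$ and using the Cauchy–Schwarz inequality gives

$$\bigl(c(1,2h)-c(1,h)\bigr)\bigl(c(1-h,h)-c(1,h)\bigr)\ge\tfrac14c(1,h)^2.$$

By Lemma 3.1, $(\exp(h\xi)-1)(\exp(h\eta)-1)\ge1/4$. The result follows from $\exp(t)-1\le t\exp(t)$. ∎

**Lemma 3.3.** *Let $v$ be a product of $8h$ cells and let $a,b\in[1,h]$. The number of $v$-paths from $a$ to $b$ in $[1,h]$ is at most the number of $v$-paths from $a$ to $b$ in $[0,h+1]$ that visit both $0$ and $h+1$.*

*Proof.* Group the cells into $4h$ consecutive pairs, and prescribe values in $[1,h]$ at the ends of all the pairs. It suffices to prove the inequality for each prescription that admits a path in $[1,h]$.

Consider one half of $v$, which consists of $2h$ pairs. Let $\xi_j,\eta_j$ be the quantities belonging to these pairs, and let $\bar\xi,\bar\eta$ be their sums. The Cauchy–Schwarz inequality, Lemma 3.2, and convexity give

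$$\sqrt{\bar\xi\bar\eta}\ge\sum_j\sqrt{\xi_j\eta_j}\ge\frac1{2h}\sum_j\exp\bigl(-h(\xi_j+\eta_j)/2\bigr)\ge\exp\bigl(-(\bar\xi+\bar\eta)/4\bigr).$$

Put $f=\exp(\bar\xi)-1$ and $g=\exp(\bar\eta)-1$. Since $\exp(t)-1\ge t\exp(t/2)$ for $t\ge0$, we have $fg\ge1$.

Let $c$ be the number of paths in $[1,h]$ on this half with the prescribed values. Then $cf$ paths stay in $[0,h]$ and visit 0, and $cg$ paths stay in $[1,h+1]$ and visit $h+1$. Let $c',f',g'$ be the corresponding numbers for the other half. Joining a path of one kind on the first half to a path of the other kind on the second gives

$$cc'(fg'+gf')\ge2cc'\sqrt{fgf'g'}\ge cc'$$

paths that visit both 0 and $h+1$. ∎

We can now prove the comparison theorem.

**Theorem 3.4.** *For all $\alpha\ge\max_i a_{ii}$, $\beta\ge\max_i d_{ii}$, and $k\ge0$,*

$$H_k\le X_{3k+8}\le S.$$

*If $M$ is irreducible and $Me=0$, then $S_k\le X_{3k+11}$ for all $\theta\ge\theta_*$.*

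*Proof.* Let $h=2^k-1$. By Lemmas 2.1–2.3, it suffices to show that $Z_h\le T_{3k+8}$. For $k=0$ this follows from (2.3) and Lemma 2.2(b), so assume $h\ge1$.

Fix $w=uvd$. Cut $v$ after every $q$th peak to obtain cells, and group the cells into *blocks* of $8h$. What is left at the end of $v$ has fewer than $8hq$ peaks. For each block and each pair of end values, fix an injection provided by Lemma 3.3.

Let $z$ be an excursion for $w$ with maximum at most $h$. On each block where $z$ is positive throughout, including at both ends, replace $z$ by its image under the injection. Call the resulting excursion $z'$. The altered blocks are exactly those on which $z'$ reaches $h+1$, and their end values are unchanged. So the map $z\mapsto z'$ is injective.

The excursion $z'$ has a zero in every block. An arch of $z'$ therefore takes its letters from at most two consecutive blocks, where the remainder is counted as a last block. Its word has at most

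$$16hq=64h(h+1)^2<2^{3k+6}$$

peaks. By (2.2) and Lemma 2.2(a), the number of arches with such a word is the coefficient of that word in $T_{3k+6}$. Consequently

$$Z_h\le u(u+d+T_{3k+6})^*d\le T_{3k+8},$$

where the last inequality is Lemma 2.2(b). ∎

In particular, if $k$ doubling steps give every entry of $S$ with relative error at most $\epsilon$, then so do $3k+8$ Newton steps.

## 4. Normwise comparison

In this section we assume that $Me\ge0$. This can always be arranged by a positive diagonal similarity, at the price of weighting the norm.

The matrix $P=I-\operatorname{diag}(\beta I,\alpha I)^{-1}M$ is substochastic, and $N=\operatorname{diag}(pI,(1-p)I)P$ with $p=\beta/(\alpha+\beta)$. Run the chain $P$ from the $i$th state of type $u$, producing a finite or infinite sequence of letters $w_0w_1\cdots$. Build a path from 0 along $w_1w_2\cdots$ by making each step high with probability $p$, independently of everything else.

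An excursion for $w=uvd$ has as many high steps as $v$ has letters $d$, and as many low steps as $v$ has letters $u$. Hence $(N(w)e)_i$ is the probability that the chain spells $w$, the path follows a given excursion, and the last step takes it to $-1$. These events are disjoint for distinct pairs of a word and an excursion.

Let $K=2k+j+2$ and $h=2^k$. By (2.2) and Lemmas 2.1 and 2.2, $((S-X_K)e)_i$ is at most the total probability of the excursions whose words have at least $2^K$ peaks. Those with maximum at least $h$ contribute at most $((S-H_k)e)_i$.

To bound the rest, condition on the letters and cut $w_1w_2\cdots$ after every $2h^2$ peaks. If $uvd$ has at least $2^K$ peaks, then $v$ has at least $2^K-2\ge2^j\cdot2h^2$ peaks. So the path must stay in $[0,h-1]$ during the first $2^j$ pieces.

Consider a piece of length $\ell$ that starts at a given point of $[0,h-1]$. It ends in that interval only if its number $s$ of high steps takes one of $h$ values. For each of these values, both $s$ and $\ell-s$ are at least $2h^2-h+1\ge7h^2/4$. By Stirling's bounds,

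$$\binom\ell sp^s(1-p)^{\ell-s}\le\Bigl(\frac{\ell}{2\pi s(\ell-s)}\Bigr)^{1/2}\le\frac2{h\sqrt{7\pi}}<\frac1{2h}.$$

Each piece is therefore survived with conditional probability less than $1/2$. This establishes the next result.

**Theorem 4.1.** *If $Me\ge0$, then for all $j,k\ge0$,*

$$\|S-X_{2k+j+2}\|_\infty\le\|S-H_k\|_\infty+2^{-2^j}.$$

*If $M$ is irreducible and $Me=0$, then also $\|S-X_{2k+j+4}\|_\infty\le\|S-S_k\|_\infty+2^{-2^j}$.*

Thus if $k$ doubling steps give an error of at most $\epsilon\le1/2$, then $2k+2+\lceil\log_2\log_2(1/\epsilon)\rceil$ Newton steps give an error of at most $2\epsilon$.

## 5. Equations on which Newton's method is slower

For a word $\omega$ containing both letters, let $\Pi$ be the permutation matrix that sends each position of $\omega$ to the next one cyclically. List the positions of the letters $d$ first, and put $M(\omega)=I-\Pi$. This is an irreducible singular $M$-matrix with zero row sums. The $4\times4$ example in [10, (4.17)] is $M(dduu)$.

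We take $\alpha=\beta=\theta=\theta_*=1$, so the phase of Ramaswami's process simply reads $\omega$ periodically. By Lemma 2.3, our lower bounds for $S_k$ also apply to $H_{k+1}$.

For large $k$, set

$$K=\lfloor2k-4\log_2k-10\rfloor,\qquad L_j=K^22^{\lceil j/2\rceil}.$$

Then $k\ge K/2+2\log_2K+3$, and hence

$$10L_K\le2^{k+1}-2. \tag{5.1}$$

Let $W_0$ be the empty word, and define

$$W_j=u^{L_j}W_{j-1}W_{j-1}d^{L_j},\qquad 1\le j\le K.$$

For $j\ge2$, the valley between the two copies of $W_{j-1}$ is the *central valley* of $W_j$. The number of letters $u$ in $W_j$ is

$$\nu_j=K^22^j\sum_{i=1}^j2^{-\lfloor i/2\rfloor}\in[K^22^j,\,3K^22^j].$$

For $\mu\in[1,2]$, form $W(\mu)$ from $W_K$ by replacing its $i$th letter $d$ with $\lfloor i\mu\rfloor-\lfloor(i-1)\mu\rfloor$ copies of $d$. Consider a level that starts at 0 and drops by one at each $d$. At each $u$ it climbs independently by $g$ with probability $(1-p)p^g$, where $p=\mu/(1+\mu)$. The mean climb is $\mu$, and $\mu=1$ gives Ramaswami's process.

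**Lemma 5.1.** *There is an absolute constant $c_0>0$ such that, for all large $K$ and all $\mu\in[1,2]$, the following hold along $W(\mu)$ with probability at least $1-\exp(-c_0K^2)$:*

(a) *the level stays in $[-L_K,9L_K]$;*

(b) *the level is at least $L_K/2$ at every valley;*

(c) *in every copy of $W_j$ with $j\ge2$, the central valley is strictly lower than the other valleys.*

*Proof.* Define the height of a position in $W_K$ as the number of letters $u$ before it minus the number of letters $d$ before it. Heights lie in $[0,\sum_jL_j]\subset[0,4L_K]$, and valleys have height at least $L_K$. In a copy of $W_j$, the central valley is lower than the other valleys by at least $L_{j-1}$. The expected level at the corresponding position of $W(\mu)$ is $\mu$ times the height, plus a number in $[0,1)$.

The centered climbs have exponential moments that are uniformly bounded near the origin. By the maximal form of Chernoff's inequality, the first $\nu$ partial sums exceed $x$ in modulus with probability at most $2\exp(-c_1\min(x,x^2/\nu))$, for an absolute constant $c_1>0$.

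Apply this to each copy of $W_j$ with $j\ge2$, taking $\nu=\nu_j$ and $x=L_{j-1}/4$. Then $\min(x,x^2/\nu)\ge K^2/96$, and there are fewer than $2^K$ copies. So with the stated probability none of these bounds is exceeded. The bound for $j=K$ gives (a) and (b). Property (c) follows from $L_{j-1}-1-2(L_{j-1}/4)>0$. ∎

Suppose that a profile runs through all the valleys of $W(\mu)$ and satisfies (c). By (2.5), the central valley of each copy of $W_j$, $j\ge3$, has the central valleys of its two copies of $W_{j-1}$ in its left and right subtrees. A valley has two children, so the subtree at any valley has Strahler number at least 2. By induction on $j$,

$$\text{the subtree at the central valley of }W(\mu)\text{ has Strahler number at least }K. \tag{5.2}$$

### 5.1. Normwise error

Take $M=M(W_Kd^{11L_K})$, which has order $O(K^22^K)$, and consider the event of Lemma 5.1 with $\mu=1$.

Wherever the process starts among the letters $u$, property (a) shows that it rises by at most $10L_K$ and reaches level $-1$ before the final run of letters $d$ ends. By (5.1), $S_ke\ge(1-\exp(-c_0K^2))e$. Since $Se\le e$, we get $\|S-S_k\|_\infty\le\exp(-c_0K^2)$.

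If the process starts at the first letter, then by (b) it passes all the valleys before reaching $-1$. By (5.2), its tree has Strahler number at least $K$. So Lemma 2.1 shows that the corresponding row sum of $S-X_{K-1}$ is at least $1-\exp(-c_0K^2)$. We have obtained the following result.

**Theorem 5.2.** *For every sufficiently large $k$ there is an irreducible singular $M$-matrix $M$ of order at most $4^k$, with $Me=0$, such that for $\theta=\theta_*$,*

$$\|S-S_k\|_\infty\le2^{-k},\qquad \|S-X_\ell\|_\infty\ge1-2^{-k}\quad\text{for all }\ell\le2k-4\log_2k-11.$$

For these equations, Theorems 4.1 and 5.2 show that Newton's method needs $2k+O(\log k)$ steps to reach the error $1/2$.

### 5.2. Entrywise error

A small entry of $S$ describes a rare return, and conditioning on such a return can keep a long path close to level zero. We use this to place many copies of the preceding example side by side without increasing the height. The construction is suggested by the cube-root fluctuations of Brownian motion above a parabola [7], although we use no result from that paper.

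**Theorem 5.3.** *Let $\gamma<13/6$ and $\epsilon$ be positive. For every sufficiently large $k$ there are an irreducible singular $M$-matrix $M$ with $Me=0$ and an entry $S_{ij}>0$ such that, for $\theta=\theta_*$,*

$$(S_k)_{ij}\ge(1-\epsilon)S_{ij},\qquad (X_{\lfloor\gamma k\rfloor})_{ij}\le\epsilon S_{ij}.$$

*Proof.* All limits are taken as $k\to\infty$. Put

$$J=\lfloor2^{K/3}/K^2\rfloor,\qquad \rho=1-\frac1{JK},\qquad x_*=JK^2,\qquad s=\lfloor\tfrac14\log_2J-\log_2K\rfloor.$$

For $1\le l\le J$, let $p_l=\frac23\rho^{l-1}\in[\frac12,\frac23]$ and $\mu_l=p_l/(1-p_l)\in[1,2]$. Let

$$w=W(\mu_1)\cdots W(\mu_J)\,d.$$

Call a profile for $w$ *good* if its maximum is at most $10L_K$ and its tree has Strahler number at least $K+s$. We first show that the proportion of good profiles tends to 1.

Let $x_l$ be the level after the $l$th factor, so that $x_0=x_J=0$, and write $\nu=\nu_K$. Let $\mathbb P$ be the law under which the climbs are independent and have parameter $p_l$ in factor $l$. A given profile has probability

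$$\prod_{l=1}^J(1-p_l)^{\nu}\,p_l^{\lfloor\mu_l\nu\rfloor+x_l-x_{l-1}}=\text{const}\cdot\rho^{-(x_1+\cdots+x_{J-1})}.$$

Let $b_l(\delta)$ be the probability that factor $l$ changes the level by $\delta$, and let $b_l^*=\max_\delta b_l(\delta)$. It follows that there is a constant $\kappa$ such that every set $\mathcal E$ of profiles satisfies

$$|\mathcal E|=\kappa\,\mathbb E_x\Bigl[\mathbb P(\mathcal E\mid x)\prod_{l=1}^J\frac{b_l(x_l-x_{l-1})}{b_l^*}\Bigr]. \tag{5.3}$$

In this expectation $x_1,\dots,x_{J-1}$ are independent, and each equals $t\ge0$ with probability $(1-\rho)\rho^t$. In particular, there are at most $\kappa$ profiles. It is therefore enough to show that the expectation tends to 1 for the set of good profiles.

With probability at least $1-J\exp(-K)$, all the $x_l$ are at most $x_*$. Fix such an $x$. The total climb in a factor with parameters $p,\mu$ has a negative binomial distribution $f$, for which

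$$\frac{f(t+1)}{f(t)}=1-(1-p)\frac{t+1-\mu(\nu-1)}{t+1}.$$

So $f$ is unimodal, its mode is within 3 of $\lfloor\mu\nu\rfloor$, and the ratio is $1+O(x_*/\nu)$ within distance $x_*+3$ of the mode. Hence $b_l(\delta)/b_l^*=1-O(x_*^2/\nu)$ for $|\delta|\le x_*$. The product in (5.3) is thus $1-O(Jx_*^2/\nu)=1-o(1)$.

Markov's inequality gives $b_l^*\ge1/(8\nu+2)$. So the conditional probability, given $x$, that some factor violates a property of Lemma 5.1 is $O(J\nu\exp(-c_0K^2))=o(1)$.

Suppose that no factor does so. Since $x_*<L_K/2$, every valley inside a factor is higher than every junction between factors. The levels are then nonnegative, so they form a profile, and its maximum is at most $x_*+9L_K\le10L_K$.

To estimate the Strahler number, split the run of $J$ factors at its leftmost lowest junction. Repeat this in each resulting run for $s$ rounds, leaving single factors unchanged. If no single factor appears, then (2.5), (5.2), and induction on the number of rounds show that the Strahler number is at least $K+s$.

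The probability of this event is estimated as for random search trees (cf. [5]). Given the earlier splits and their levels, the interior junctions of a run of $t\ge2$ factors are independent geometric variables with a common shift. The split occurs after the $l$th factor of the run with probability proportional to $\rho^l$, and so with probability at most $\rho^{-J}/(t-1)$. The expected sum of the inverse square roots of the two new lengths is therefore at most

$$2\rho^{-J}\,\frac{2\sqrt{t-1}-1}{t-1}\le4\rho^{-J}t^{-1/2}.$$

After $s$ rounds, the expected sum over all runs is at most $(4\rho^{-J})^sJ^{-1/2}$. This is $O(K^{-2})$, because $s\le K$ and $\rho^{-JK}$ is bounded. A single factor contributes 1 to the sum, so the probability that one appears is $o(1)$. This proves that the proportion of good profiles tends to 1.

Finally, take $M=M(wd^L)$, and let $i$ and $j$ be the first and last positions of $w$. The words contributing to $S_{ij}$ are $w(d^Lw)^t$ with $t\ge0$. Those with $t\ge1$ require a total climb of at least $L$ during the first copy of $w$. Their total contribution tends to zero as $L\to\infty$, while that of $w$ is positive and independent of $L$.

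Choose $L$ so large that $w$ accounts for a proportion $1-o(1)$ of $S_{ij}$. All profiles for $w$ have the same weight. So (5.1) and Lemmas 2.1 and 2.3 give

$$(S_k)_{ij}=(1-o(1))S_{ij},\qquad (X_{K+s-1})_{ij}=o(1)\,S_{ij}.$$

Since $K+s=13K/12-O(\log K)=13k/6-O(\log k)$, the result follows. ∎

## 6. Conclusions

Doubling can be arbitrarily slower than Newton's method for the NARE (1.1), but the reverse is not true. Without shifts, $3k+8$ Newton steps always match $k$ doubling steps in every entry. For the $\infty$-norm error with $Me\ge0$, the worst-case factor is exactly 2, up to an additive term that is doubly logarithmic in the tolerance. The best entrywise factor lies between $13/6$ and 3, and its value remains open. Our examples have order at least exponential in $k$, so it also remains to determine how far Newton's method can fall behind when the order of $M$ is fixed.
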